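\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Symbolic Regression is NP-hard: A Proof by Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic regression (SR) asks for the mathematical expression that best fits
a data set. Virgolin and Pissis showed that SR is NP-hard by identifying
unbounded subset sum as a special case. This leaves the work to the chain of
reductions that makes unbounded subset sum hard. Can that chain be avoided?
We show that it can, by multiplying the features instead of adding them. A
Boolean formula then becomes a table of zeros, ones, and twos whose exact fits
are its satisfying assignments. The proof takes a few lines and uses only the
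Cook--Levin theorem. One more row in the table handles arbitrary constants.
\end{abstract}

\section{Introduction}

In symbolic regression (SR), one receives data and a stock of elementary
operations, and must assemble the operations into a formula that explains the
data \citep{koza1994,schmidt2009}. For instance, from measurements of the
current $I$ through a resistor, its resistance $R$, and the power it
dissipates, an SR algorithm should arrive at $I\times I\times R$. Formulas can
be read and checked by people, which makes SR attractive in the sciences. The
search for them is costly, however, and is mostly left to heuristics
\citep{lacava2021}.

\citet{virgolin2022} justified this practice by proving that SR is NP-hard,
with or without arbitrary constants. In this note we give a simpler proof of
both statements. We consider only plain products of features, like the one
above. Such a product is a list of factors, and one data point can test that
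list in either of two ways. A product of ones and twos equals $2$ when
\emph{exactly one} factor is $2$. A product of ones and zeros equals $0$ when
\emph{at least one} factor is $0$. These are the two conditions that define a
satisfying assignment: exactly one literal per variable, and at least one per
clause.

\section{Background: Existing hardness proofs}
\label{sec:background}

\citet{virgolin2022} take addition as the only operation and use a single
observation, with features $w_1,\dots,w_d\in\mathbb{N}$ and label
$t\in\mathbb{N}$. An exact fit is then a solution of $\sum_j m_jw_j=t$ in
non-negative integers. This is the unbounded subset sum problem itself, whose
NP-completeness they cite from \citet{kellerer2004}; the result is usually
attributed to \citet{lueker1975}. Their translation is immediate, because the
cited result is already their theorem for a special class of instances. The
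usual proof of that result leads from satisfiability (SAT), through a problem
such as 3-SAT or exact cover, to subset sum \citep{karp1972}, and from there
to the unbounded variant. On the way, it turns clauses into equations, packs
the equations into the digits of large integers, and rules out carries when
items are repeated.

\citet{song2024} object that sums are a very narrow class of expressions. They
propose a longer argument, which represents expressions in a layered graph and
appeals to the hardness of a degree-constrained Steiner tree problem.

The work closest to our proof lies outside SR. \citet{haussler1988} encodes
set cover by rows of zeros and ones, to show that a shortest consistent
conjunction is hard to find. In algebra, fitting data exactly by a term over a
finite structure is called \emph{subpower membership}.
\citet[Lemma~5.2]{bulatov2016} reduce exact cover to this problem for certain
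finite semigroups. Their argument carries over to SR, but exact cover is once
more a special case of SR (sums of $0/1$ features, with all labels equal to
$1$), so the work would again sit in a citation.
\citet[Theorem~1.1]{steindl2016} starts from SAT instead, with one generator
per literal and one coordinate per variable and per clause. The table that we
use is his, with his semigroup elements $s,e,f,g$ replaced by the real numbers
$2,1,1,0$, and we claim no credit for the encoding. His theorem concerns finite
semigroups, and he obtains suitable elements from their structure theory.
Neither is needed here.

Our contribution is thus to observe that ordinary multiplication realizes this
encoding, so that the hardness of SR needs no intermediate problem, no
auxiliary feature, and no large number. We are not aware of an earlier proof
for SR along these lines.

\section{Preliminaries}

We work with the formulation of \citet{virgolin2022}.

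\begin{definition}
\emph{Search space}

A primitive set $\mathcal{P}$ consists of functions and variables. Its search
space $\mathcal{F}$ is the set of functions expressible by finitely many
compositions of primitives.
\end{definition}

For example, if $\mathcal{P}=\{\times,x_1,\dots,x_d\}$, then $\mathcal{F}$
consists of the products of one or more variables, with repetition allowed. We
write $\mathfrak{R}\in\mathcal{P}$ to say that every real constant is available
as a primitive.

\begin{definition}
\emph{SR problem}

An instance consists of a primitive set $\mathcal{P}$, a loss
$\mathcal{L}:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}$, and observations
$(\mathbf{x}_i,y_i)\in\mathbb{R}^d\times\mathbb{R}$ for $i=1,\dots,n$. The task
is to return an $f^\star\in\mathcal{F}$ that minimizes
$\mathcal{L}\bigl(\mathbf{y},(f(\mathbf{x}_1),\dots,f(\mathbf{x}_n))\bigr)$
over $f\in\mathcal{F}$.
\end{definition}

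The coordinates of $\mathbf{x}_i$ are the \emph{features}, and $y_i$ is the
\emph{label}. Of the loss we assume only that it is non-negative and vanishes
exactly when its two arguments are equal. This covers every metric, as well as
the mean squared error, and our results hold for each such loss.

A function is returned as an expression, that is, a tree or a rooted acyclic
graph, so we can list the variables that occur in it. If an instance has no
minimizer, any answer is allowed. NP-hardness means that one call to an SR
solver lets us decide any given problem in NP in polynomial time.

\begin{definition}
\emph{Satisfiability (SAT)}

A formula $\varphi$ consists of a non-empty finite set of Boolean variables and
a list of clauses. A clause is a set of literals, and a literal is a Boolean
variable $v$ or its negation $\neg v$. A satisfying assignment is a set of
literals that contains exactly one member of each pair $\{v,\neg v\}$ and at
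least one member of each clause. SAT asks whether $\varphi$ has a satisfying
assignment.
\end{definition}

The only result that we use without proof is the Cook--Levin theorem: SAT is
NP-complete \citep{cook1971,levin1973}.

\section{The result}

\begin{theorem}
\label{th:main}
SR is NP-hard, even if multiplication is the only operation and all features
and labels lie in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
Given a formula $\varphi$, take one feature $x_\ell$ for each literal $\ell$,
and let $\mathcal{P}$ consist of $\times$ and these features. For a set $S$ of
literals, let $O(S,a)$ be the observation in which the label and the features
of $S$ equal $a$, and all other features equal $1$. In polynomial time, write
down the observations
\[
O(\{v,\neg v\},2)\ \text{ for each Boolean variable } v,
\qquad
O(C,0)\ \text{ for each clause } C.
\]
A product that has $r$ factors from $S$, counted with repetition, outputs $a^r$
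on $O(S,a)$, where $0^0=1$. Now
\begin{equation}
\label{eq:key}
2^r=2\iff r=1,
\qquad\qquad
0^r=0\iff r\geq 1.
\end{equation}
So a product has zero loss if and only if it has exactly one factor from each
pair $\{v,\neg v\}$ and at least one from each clause, that is, if and only if
it is $\prod_{\ell\in T}x_\ell$ for a satisfying assignment $T$. Hence
$\varphi$ is satisfiable if and only if the literals occurring in $f^\star$
form a satisfying assignment, which can be checked in polynomial time.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & $x_u$ & $x_{\neg u}$ & $x_v$ & $x_{\neg v}$ & $y$\\
\midrule
variable $u$               & 2 & 2 & 1 & 1 & 2\\
variable $v$               & 1 & 1 & 2 & 2 & 2\\
clause $u\vee v$           & 0 & 1 & 0 & 1 & 0\\
clause $\neg u\vee v$      & 1 & 0 & 0 & 1 & 0\\
clause $\neg u\vee\neg v$  & 1 & 0 & 1 & 0 & 0\\
\bottomrule
\end{tabular}
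\caption{The data for a formula with three clauses. The only exact fit is
$x_{\neg u}\times x_v$.}
\label{tab:example}
\end{table}

Table~\ref{tab:example} illustrates the construction. The proof also shows that
it is NP-hard to decide whether zero loss can be reached. Since the data are
bounded, the hardness is \emph{strong}: it persists when numbers are written in
unary. This does not follow from unbounded subset sum, which dynamic
programming solves in $O(dt)$ steps. Note also that we never evaluate $f^\star$
or $\mathcal{L}$, so no assumption on the cost of doing so is needed.

The second statement of \citet{virgolin2022} concerns arbitrary constants. They
neutralize an additive constant with a row of zeros. We do the same to a
multiplicative constant with a row of ones.

\begin{corollary}
\label{cor:constants}
SR remains NP-hard if $\mathcal{P}$ is required to contain $\mathfrak{R}$.
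\end{corollary}

\begin{proof}
Add $\mathfrak{R}$ to the primitives and $O(\emptyset,1)$ to the observations.
Every expression is now a constant $c$ times a possibly empty product of
features, and it outputs $c$ on the new observation. It fits that observation
if and only if $c=1$, and then \eqref{eq:key} applies as before.
\end{proof}

The same row gives hardness for richer search spaces, which bears on the
objection of \citet{song2024}.

\begin{corollary}
\label{cor:richer}
SR remains NP-hard if the primitive set of Theorem~\ref{th:main} is extended by
$+$, $\exp$, or any other real operations whose value exceeds $1$ whenever all
their arguments are at least $1$.
\end{corollary}

\begin{proof}
Add the observation $O(\emptyset,1)$, which every product of features fits. By
induction, every expression outputs at least $1$ on it, and more than $1$ if it
contains one of the new operations. The expressions of zero loss are therefore
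the same as in Theorem~\ref{th:main}.
\end{proof}

The two corollaries cannot in general be combined. With $+$, $\times$, and
$\mathfrak{R}$, all polynomials are available, and the squared error is
minimized simply by interpolating the mean label at each distinct input.

Both statements of \citet{virgolin2022} are now proved. Their instances have
one further property, which is not part of those statements: they use sums and
only one or two observations. For completeness, we derive this case from SAT as
well. The argument condenses the classical route of
Section~\ref{sec:background}, and its three steps are the ones that the proof
of Theorem~\ref{th:main} avoids.

\begin{proposition}
SR is NP-hard with $\mathcal{P}=\{+,x_1,\dots,x_d\}$ and one observation, and
with $\mathcal{P}=\{+,x_1,\dots,x_d,\mathfrak{R}\}$ and two observations.
\end{proposition}

\begin{proof}
\emph{Slack unknowns.} We may assume that $\varphi$ has no empty clause. Take a
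non-negative integer unknown for each literal and each clause, and require
\[
m_v+m_{\neg v}=1\ \text{ for each } v,
\qquad
m_C+\sum_{\ell\in C}m_{\neg\ell}=|C|-1\ \text{ for each } C,
\]
where $\neg\neg v=v$. The equation for $C$ can be solved for $m_C\geq0$ exactly
when not all literals of $C$ are false. So the sets $\{\ell:m_\ell>0\}$ given
by solutions are exactly the satisfying assignments. Write the system as
$A\mathbf{m}=\mathbf{b}$, with $N$ rows. All entries are non-negative integers,
and $\mathbf{b}\neq\mathbf{0}$.

\emph{Packing.} Let $B=1+\sum_i b_i$ and
$\pi(\mathbf{z})=\sum_{i=1}^N z_i(B^N+B^{i-1})$. Take one observation, whose
label is $\pi(\mathbf{b})$ and whose $j$th feature is $\pi$ of the $j$th column
of $A$. These numbers have $O(N\log B)$ bits. By linearity, the sum
$\sum_j m_jx_j$ outputs $\pi(A\mathbf{m})$.

\emph{No carries.} Let $\mathbf{z}=A\mathbf{m}$ and suppose that
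$\pi(\mathbf{z})=\pi(\mathbf{b})$. Since $\pi(\mathbf{b})<B^{N+1}$, we have
$\sum_i z_i<B$. Thus $\mathbf{z}$ and $\mathbf{b}$ both list the $N$ lowest
base-$B$ digits of the same number, and $\mathbf{z}=\mathbf{b}$. So a sum has
zero loss if and only if $A\mathbf{m}=\mathbf{b}$, and we decide $\varphi$ by
inspecting the literals in $f^\star$ as before.

With $\mathfrak{R}$, add the observation whose features and label are all zero.
It forces the additive constant to vanish.
\end{proof}

\section{Conclusion}

We have derived the NP-hardness of SR, with and without arbitrary constants,
directly from SAT. Once features are multiplied, the two equivalences in
\eqref{eq:key} replace the whole passage through unbounded subset sum. The
shorter argument also yields more: SR is strongly NP-hard, on data that take
only three values.

\end{document}
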